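# Sharp Second-Order Rates for the Average Cost per Cycle in Positive-Cost MDPs with Cost-Neutral LTL Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite Markov decision processes in which a formula of Linear Temporal Logic must hold almost surely and the expected cost per surveillance cycle is to be minimized. Svoreňová, Černá and Belta showed how to attain the optimal limit $V^*$. We determine how far below $V^*$ a single strategy can stay at all large horizons $n$. We assume rational probabilities, positive rational costs, and a cost-neutral specification, meaning that no recurrent behavior that keeps the formula almost-surely satisfiable is cheaper than $V^*$. There are four cases, distinguishable in time polynomial in the size of the product MDP. In the first, the best margin has order $n^{-1/2}$, and we find its coefficient up to an absolute factor. In the second, a margin of order $a(n)/\sqrt n$, with $a$ non-increasing, is attainable exactly when $a(n)\to0$. In the third, it is attainable exactly when $\sum_n a(n)/(n\sqrt{\ln\ln n})<\infty$. In the fourth, the margin is at most $O(1/n)$, a bound that finite-memory strategies obey in all four cases.

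## I. Introduction

A robot on a persistent mission has to respect a logical specification while spending little on each tour. Ding, Smith, Belta and Rus [2] formalized this task for a Markov decision process (MDP) and a formula of Linear Temporal Logic (LTL). Their criterion is the average cost per cycle (ACPC). It divides the cost of the first $n$ stages by the number of surveillance cycles, takes the expectation, and lets $n$ grow. Svoreňová, Černá and Belta [1], building on [3], constructed a strategy that attains the optimal limit $V^*$ for full LTL.

The limit cannot be improved, but every execution is observed at a finite horizon. We therefore ask whether one correct strategy can stay strictly below $V^*$ at all large horizons, and by how much. For the average cost per stage, transient effects have order $1/n$ [6]. The cost per cycle behaves differently, because the controller also influences the denominator. It can complete cycles quickly after bad luck and slowly after good luck.

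Our contribution is a classification of this effect, with matching constructions and impossibility results. It applies to rational MDPs with positive costs and cost-neutral specifications (Assumption 1). The effect requires an optimal recurrent behavior whose cost fluctuates, and a second optimal behavior that completes cycles at a different rate. Its size depends on how the controller can move between them. In the table, $a$ is positive and non-increasing.

| Switching between two such behaviors | Attainable order of the margin below $V^*$ |
|---|---|
| possible forever | $n^{-1/2}$, and no more |
| possible repeatedly, but the specification forces it to end | $a(n)/\sqrt n$ iff $a(n)\to0$ |
| possible from the first to the second, with no sure way to alternate | $a(n)/\sqrt n$ iff $\sum_n \frac{a(n)}{n\sqrt{\ln\ln n}}<\infty$ |
| impossible from the first to the second | at most $1/n$ |

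In the third case, for example, a margin of order $1/(\sqrt n\,\ln n\,(\ln\ln n)^{\beta})$ is attainable if and only if $\beta>1/2$.

The closest works are [1], [2], the theory of ratio objectives in [4], and its combination with LTL in [5]. They concern the limiting value, and we know of no earlier second-order classification for ACPC. The underlying bias is familiar in statistics. Chow and Robbins [7] exploit it by stopping a sample mean, and [8], [9] study the bias of sample means under adaptive sampling. The sign argument in Prop. 6 is an instance of that mechanism. Here, one strategy must profit at every large horizon while satisfying a constraint on its infinite runs. We also use Mandl's martingale decomposition [10], the integrability of the maximal function in the law of the iterated logarithm [11], and the increasingly rare accepting visits of [1], [3]. The third case uses Baker's theorem [12] to exclude a cancellation between gains and losses.

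Sec. II fixes notation and Sec. III states the problem. Sec. IV proves the classification. Sec. V realizes all four cases with at most four states.

## II. Preliminaries

### A. MDP Control

An MDP has finitely many states and actions, an initial state, transition probabilities $\mathbf P(s,\alpha,s')$, and costs $g(s,\alpha)$. A *pair* is a state together with an enabled action. For a function $h$ on states, let $\mathbf Ph(s,\alpha)=\sum_{s'}\mathbf P(s,\alpha,s')h(s')$.

A strategy selects actions from the history. We write $s_t,\alpha_t$ for the state and action at time $t$, and $\mathcal F_t$ for the history up to and including $\alpha_t$. Our constructions are deterministic, as in [1]. Our impossibility results also cover randomized strategies.

An *end component* (EC) is a non-empty, strongly connected set of pairs whose successors are all states of the set. Maximal end components (MECs) have disjoint state sets.

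**Definition 1.** A *flow* is a probability vector $x$ on pairs such that, for every state $s$,
$$\sum_\alpha x(s,\alpha)=\sum_{s',\alpha}x(s',\alpha)\mathbf P(s',\alpha,s).$$

We use the following standard facts [6], [13].

- **(F1)** The vertices of the polytope of flows are the stationary distributions of the recurrent classes of memoryless deterministic strategies. In particular, flows use only pairs of MECs.
- **(F2)** If $x\cdot f\le0$ for all flows supported in a set $\mathcal N$ of pairs, then $f\le h-\mathbf Ph$ on $\mathcal N$ for some $h$. This is Farkas' lemma.
- **(F3)** Under any strategy, the set $\mathcal N_\infty$ of pairs played infinitely often is almost surely an EC.
- **(F4)** Maximal reachability probabilities are attained by memoryless deterministic strategies. If such a strategy reaches its target almost surely, the hitting time has a geometric tail. Inside an EC, every state can be reached almost surely.

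### B. Linear Temporal Logic

The specification is $\phi=\varphi\wedge\mathbf{GF}\,\pi_{\rm sur}$, where $\varphi$ is an LTL formula and $\pi_{\rm sur}$ marks the surveillance states. A strategy is *admissible* if it satisfies $\phi$ almost surely. We assume that one exists.

As in [1], we work in the product $\mathcal P$ of the MDP with a deterministic Rabin automaton for $\phi$. An EC is *accepting* if, for some Rabin pair $(B,G)$, it avoids $B$ and meets $G$. An MAEC is an accepting EC that is maximal for its Rabin pair. A strategy is admissible exactly when $\mathcal N_\infty$ is almost surely accepting.

We delete from $\mathcal P$ the states from which acceptance cannot be ensured almost surely, the actions that can lead to them, and then all unreachable states. This affects no admissible strategy.

### C. Tools

For a martingale with $M_0=0$ and increments bounded by $b$, the maximal Azuma–Hoeffding inequality states that
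$$\Pr\Big(\max_{t\le n}|M_t|\ge x\Big)\le 2e^{-x^2/(2b^2n)}.\tag{1}$$
Hence this maximum is $O(\sqrt n)$ in $L^p$ for every finite $p$, and is $o(n)$ almost surely. If the average of the conditional variances tends in probability to a constant $\sigma^2$, then $M_n/\sqrt n$ converges in law to $N(0,\sigma^2)$ [14].

Baker's theorem [12, Thm. 2.2] states that a non-zero linear combination of logarithms of algebraic numbers, with algebraic coefficients, is transcendental.

## III. Problem Formulation

Let $\chi$ be the indicator of the surveillance states, and put
$$X_n=\sum_{t<n}g(s_t,\alpha_t),\qquad Y_n=1+\sum_{t<n}\chi(s_t),\qquad V_n(C)=E^C\Big[\frac{X_n}{Y_n}\Big].$$
Up to shifting $n$ by one, this is the sequence used in [1], [2]. Let $V^*$ be the infimum of $\limsup_nV_n(C)$ over admissible strategies. An admissible strategy attaining it is *optimal*. We write $\lambda=V^*$ and define the *margin*
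$$\Delta_n(C)=\lambda-V_n(C).$$

**Assumption 1.** Probabilities are rational, and costs are positive and rational. The specification is *cost-neutral*: every flow of $\mathcal P$ satisfies $x\cdot g\ge\lambda\,x\cdot\chi$.

Cost-neutrality allows the specification to forbid cheap behaviors outright, since $\mathcal P$ has been pruned. It holds, for instance, when $\mathcal P$ has one MEC and that MEC is accepting. It also holds when the MDP is strongly connected and $\varphi$ asks for infinitely many visits to each of several regions. In both cases, rare accepting visits leave the cheapest recurrent value unchanged.

**Problem 1.** Call a positive non-increasing function $a$ *attainable* if there are an admissible strategy $C$ and $c>0$ such that
$$\Delta_n(C)\ge c\,\frac{a(n)}{\sqrt n}\quad\text{for all sufficiently large }n.$$
Determine the attainable functions.

A strategy with this property is optimal, so Problem 1 refines the problem solved in [1]. We show below that no margin exceeds $O(n^{-1/2})$. We do not distinguish among margins of order $1/n$ and smaller.

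## IV. Solution

Assumption 1 is in force throughout. We first express the margin through a martingale, then bound it from above, and finally construct strategies that meet the bounds. The letter $K$ denotes constants that may change from line to line. In Secs. IV-A and IV-B they depend only on $\mathcal P$.

### A. Routines and their fluctuations

By cost-neutrality and (F2), there is a function $h$ with
$$d:=g-\lambda\chi+\mathbf Ph-h\ge0 .$$
Let $\xi_t=h(s_{t+1})-\mathbf Ph(s_t,\alpha_t)$, and let $v(s_t,\alpha_t)$ be its conditional variance. Define
$$M_n=\sum_{t<n}\xi_t,\qquad Q_n=\sum_{t<n}v(s_t,\alpha_t),\qquad D_n=\sum_{t<n}d(s_t,\alpha_t).$$
Under every strategy, $M$ is a martingale with bounded increments. Telescoping gives
$$X_n-\lambda Y_n=M_n+D_n+h(s_0)-h(s_n)-\lambda.\tag{2}$$

Let $c_0=(\min g)/\lambda\in(0,1]$ and $\hat Y_n=\max(Y_n,c_0n)$. If $Y_n<c_0n$, then $X_n-\lambda Y_n\ge0$. Therefore
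$$\frac{X_n}{Y_n}-\lambda\ \ge\ \frac{X_n-\lambda Y_n}{\hat Y_n}\ \ge\ \frac{M_n}{\hat Y_n}+\frac{D_n}{n+1}-\frac Kn.\tag{3}$$
Taking expectations shows that $\Delta_n\le K/\sqrt n$, and that
$$\Delta_n\ge0\quad\Longrightarrow\quad ED_n\le K\sqrt n.\tag{4}$$

**Definition 2.** A *routine* $R$ is a recurrent class of a memoryless deterministic strategy, together with its actions, whose stationary distribution satisfies $x_R\cdot g=\lambda\,x_R\cdot\chi$. Equivalently, $d=0$ on $R$. Its *rate* is $\mu(R)=x_R\cdot\chi$ and its *variance* is $\sigma^2(R)=x_R\cdot v$. It is *noisy* if $\sigma^2(R)>0$. An MAEC is *good* if it contains a routine.

Rates are rational and lie in $[c_0,1]$. By (2), $\sigma^2(R)$ is the asymptotic variance of $X_n-\lambda Y_n$ along $R$, so it does not depend on the choice of $h$.

**Proposition 1.** Let $\mathcal N$ be a set of pairs, and suppose $x_R\cdot f\le0$ for every routine $R\subseteq\mathcal N$. Then $f\le Kd+h'-\mathbf Ph'$ on $\mathcal N$, for some $K$ and $h'$.

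*Proof.* By (F1), each of the finitely many extreme flows supported in $\mathcal N$ either belongs to a routine or has $x\cdot d>0$. For large $K$, all of them satisfy $x\cdot(f-Kd)\le0$. Apply (F2). ∎

We use Prop. 1 for finitely many choices of $(\mathcal N,f)$. Each $h'$ defines a martingale $M'$ in the same way that $h$ defines $M$. Let $L_n$ be $1$ plus the sum of $\max_{t\le n}|M'_t|$ over all these martingales, including $M$. If only pairs of $\mathcal N$ are played during an interval $I\subseteq[0,n)$, telescoping gives
$$\sum_{t\in I}f(s_t,\alpha_t)\le K(D_n+L_n).\tag{5}$$
By (1), $L_n=O(\sqrt n)$ in each $L^p$, $p<\infty$, uniformly over strategies. Also $L_n=o(n)$ almost surely.

**Proposition 2.** Under an optimal strategy, $\mathcal N_\infty$ almost surely contains a routine and lies in a good MAEC. The good MAECs can be reached almost surely from the initial state.

*Proof.* If $\mathcal N_\infty$ contains no routine, (5) with $f=1$ gives $\liminf D_n/n\ge1/K$. By (3) and Fatou's lemma, every strategy satisfies
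$$\liminf_nV_n\ge\lambda+K^{-1}\Pr(\mathcal N_\infty\text{ contains no routine}).$$
This proves the first claim. Applied to admissible strategies whose values tend to $\lambda$, it shows that good MAECs can be reached with probability arbitrarily close to one. Now use (F4). ∎

We prune $\mathcal P$ once more. We delete the states from which the good MAECs cannot be reached almost surely, the actions that can lead to them, and then the unreachable states. By Prop. 2, this affects no optimal strategy. From now on, $\mathcal P$ denotes the result.

**Definition 3.** The three conditions of the classification are the following.

- **(A)** Some MAEC contains a noisy routine and a routine of a different rate.
- **(B)** Some MEC contains a noisy routine and a routine of a different rate.
- **(C)** There is a path from a noisy routine to a routine of a different rate.

Clearly (A) implies (B), and (B) implies (C).

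For an EC $\mathcal N$ containing a routine, let $\mu^-$ and $\mu^+$ be the least and greatest rates of its routines. Let $\nu$ be the greatest value of $\sigma^2(R)/\mu(R)$ among them, and put
$$\Gamma(\mathcal N)=\sqrt{\frac{\nu}{\mu^-}}\,\Big(1-\frac{\mu^-}{\mu^+}\Big).$$
This quantity is monotone under inclusion of ECs.

Consider the auxiliary problem in which the controller may stop in any good MAEC $\mathcal N$ and collect $\Gamma(\mathcal N)$. Let $\Gamma^*(s)$ be the maximal expected payoff from $s$, and let $\Gamma^*$ be its value at the initial state. After scaling the payoffs to probabilities, this is a reachability problem, so it has a memoryless optimal strategy. That strategy can be made to stop almost surely, by heading for a good MAEC from every state of value zero. Note that $\Gamma^*>0$ exactly when (A) holds.

### B. Upper bounds on the margin

**Proposition 3.** Every optimal strategy satisfies $\limsup_n\sqrt n\,\Delta_n\le2\Gamma^*$.

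*Proof.* It suffices to let $n$ tend to infinity through indices with $\Delta_n\ge0$. By (4), $(D_n+L_n)/n\to0$ in probability along these indices.

Fix an EC $\mathcal N$ such that $A=\{\mathcal N_\infty=\mathcal N\}$ has positive probability, and put $y_n=\hat Y_n/n$. Apply (5) to $\mu^--\chi$, $\chi-\mu^+$ and $v-\nu\chi$. On $A$ we obtain
$$\mu^--o(1)\le y_n\le\mu^++o(1),\qquad Q_n/n\le\nu y_n+o(1),\tag{6}$$
where the errors tend to zero in probability.

For any $c>0$, the process
$$\frac{M_t^2}{(c+Q_t)^2}+\frac1{c+Q_t}$$
is a supermartingale. Indeed, $Q_{t+1}$ is $\mathcal F_t$-measurable, and
$$\frac{Q_{t+1}-Q_t}{(c+Q_{t+1})^2}\le\frac1{c+Q_t}-\frac1{c+Q_{t+1}}.$$
Fix $\nu'>\nu$, take $c=\nu'\mu^-n$, and let $\Psi_n=\sqrt c\,|M_n|/(c+Q_n)$. Then $E\Psi_n^2\le1$, and $E[\Psi_n^2\mid\mathcal F_m]\le1+M_m^2/c$ for $m\le n$. We claim that
$$\limsup_nE[1_A\Psi_n]\le\Pr(A),\qquad E[1_AM_n]=o(\sqrt n).\tag{7}$$
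Both statements are immediate if $A$ is replaced by an event of some fixed $\mathcal F_m$. Such events approximate $A$ in probability, and $\Psi_n$ and $M_n/\sqrt n$ are bounded in $L^2$. So (7) follows by Cauchy–Schwarz.

Next,
$$\sqrt n\,|M_n|\,\Big|\frac1{\hat Y_n}-\frac1{\mu^+n}\Big|
=\Psi_n\cdot\frac{\nu'\mu^-+Q_n/n}{y_n\sqrt{\nu'\mu^-}}\,\Big|1-\frac{y_n}{\mu^+}\Big|.$$
The factor multiplying $\Psi_n$ is bounded. By (6), on $A$ it is at most $2\sqrt{\nu'/\mu^-}\,(1-\mu^-/\mu^+)+o(1)$. Using (7) and letting $\nu'\downarrow\nu$, we get
$$\limsup_n\sqrt n\,\big|E[1_AM_n/\hat Y_n]\big|\le2\Gamma(\mathcal N)\Pr(A).$$
Summing over $\mathcal N$ and using (3) gives $\limsup\sqrt n\,\Delta_n\le2E\,\Gamma(\mathcal N_\infty)$.

Finally, $\Gamma^*(s_t)$ is a bounded supermartingale. By Prop. 2 and the monotonicity of $\Gamma$, it is eventually at least $\Gamma(\mathcal N_\infty)$. Hence $E\,\Gamma(\mathcal N_\infty)\le\Gamma^*$. ∎

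When (B) fails, a fluctuation can be exploited only by leaving the MEC in which it arose. The law of the iterated logarithm limits how much can be carried out. Let $\ell(n)=\sqrt{n\ln\ln(n+16)}$.

**Proposition 4.** If (B) fails, every strategy in $\mathcal P$ satisfies
$$\sum_{n\ge1}\frac{\max(\Delta_n,0)}{\ell(n)}\le K.$$
If (C) fails, every strategy in $\mathcal P$ satisfies $\Delta_n\le K/n$.

*Proof.* Call a MEC noisy if it contains a noisy routine. Under either hypothesis, all routines of a noisy MEC have the same rate.

*Steps outside noisy MECs.* Let $M^0$ be the part of $M$ accumulated at pairs outside noisy MECs. The function that equals $v$ on these pairs and $0$ elsewhere has mean zero on every routine. Applying Prop. 1 to all pairs and taking expectations gives
$$E(M_n^0)^2\le K(ED_n+1).\tag{8}$$

Let $J$ be the total number of steps whose pair lies in no MEC. By (F1) and (F2), the indicator of these pairs is at most $h'-\mathbf Ph'$ for some $h'$. So after any history, the expected number of further such steps is at most $K$. Iterating Markov's inequality shows that $J$ has a geometric tail, uniformly over strategies.

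*Steps inside noisy MECs.* Let $[\tau_j,\tau'_j)$ be the successive maximal intervals during which pairs of one noisy MEC are played. Let $\mu_j$ be the rate of that MEC. The pair played at a finite $\tau'_j$ lies in no MEC, so there are at most $J+1$ intervals. For $\tau_j<n$, put
$$I_j=M_{\tau'_j\wedge n}-M_{\tau_j},\qquad Y^\circ_j=\max\big(Y_{\tau_j}+\mu_j(n-\tau_j),\,c_0n\big).$$
The prediction $Y_j^\circ$ is known at time $\tau_j$, so $E\sum_jI_j/Y_j^\circ=0$. Consequently,
$$E\frac{M_n-M_n^0}{\hat Y_n}=E\sum_jI_j\Big(\frac1{\hat Y_n}-\frac1{Y_j^\circ}\Big).\tag{9}$$

If $\tau'_j\ge n$, then (5) with $f=\pm(\chi-\mu_j)$ gives
$$|\hat Y_n-Y_j^\circ|\le K(D_n+L_n).\tag{10}$$
If (C) fails, (10) holds for every $j$, because (5) then applies to the set of all pairs reachable from the MEC.

Put $\Lambda=(J+1)L_n$. Since $|I_j|\le2L_n$, the terms covered by (10) contribute at most $KE[\Lambda(D_n+L_n)]/n^2$ to (9) in absolute value. We have $E[\Lambda L_n]\le Kn$, $E\Lambda^3\le Kn^{3/2}$ and $D_n\le Kn$. Splitting at $\Lambda=n^{3/4}$ gives
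$$E[\Lambda D_n]\le n^{3/4}ED_n+Kn\,\frac{E\Lambda^3}{n^{3/2}}\le n^{3/4}ED_n+Kn.$$
Each remaining term of (9) is at most $|I_j|/(c_0n)$ in absolute value. Together with (3) and (8), this yields
$$n\Delta_n\le K\sqrt{ED_n+1}+Kn^{-1/4}ED_n-\tfrac12ED_n+K+K\,E\!\!\sum_{j:\tau'_j<n}\!\!|I_j|.$$
For large $n$, the sum of the first four terms is bounded above independently of $ED_n$. For the other $n$, use $\Delta_n\le\lambda$. Thus
$$n\Delta_n\le K+K\,E\sum_{j:\tau'_j<n}|I_j|,\tag{11}$$
and the sum is absent if (C) fails. This proves the second claim.

*Summing over horizons.* Let $H=\sup_{t\ge1}|M_t|/\ell(t)$. Applying (1) on dyadic blocks gives, for large $x$,
$$\Pr(H>x)\le2\sum_{k\ge0}\big(\ln(2^k+16)\big)^{-x^2/K}\le Ke^{-x^2/K}.$$
So $EH^2\le K$. A completed interval has $|I_j|\le2H\ell(\tau'_j)$, and $\sum_{n>t}1/(n\ell(n))\le2/\ell(t)$ for $t\ge1$. Dividing (11) by $n\ell(n)$ and summing bounds the series by $K+KE[H(J+1)]$, which is at most a constant. ∎

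### C. Gaining a margin within one end component

Fix a *base state* in each routine.

**Definition 4.** A *schedule* is a strategy that alternates *transfers* and *segments*. In a segment it follows one routine, starting from its base state. Steps in segments are called *working steps*. The duration of each transfer must have conditional fourth moment at most $K$. At most $K\ln(n+1)$ transfers may begin before the $n$-th working step.

Let $\tilde M_n$ be the sum of the increments $\xi_t$ over the first $n$ working steps. Let $\tilde Y_n\ge c_0n$ be the sum, over the same steps, of the rate of the routine being followed.

**Proposition 5.** Every schedule satisfies
$$\Delta_n=-E\big[\tilde M_n/\tilde Y_n\big]+O(\ln n/n).$$
The implied constant depends only on $\mathcal P$ and the constant in Def. 4. In particular, admissible schedules are optimal.

*Proof.* Let $U_n$ be the total duration of the transfers that begin before the $n$-th working step. Minkowski's inequality gives $\|U_n\|_4=O(\ln n)$. Since $d=0$ on routines, (2) gives $X_n-\lambda Y_n=\tilde M_n+O(U_n+1)$.

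On each routine, solve the Poisson equation $\chi-\mu(R)=h_R-\mathbf Ph_R$. Telescoping over segments shows that $Y_n-\tilde Y_n$ is a sum of $n$ bounded martingale differences plus $O(U_n+\ln n)$. Hence $\|Y_n-\tilde Y_n\|_4=O(\sqrt n)$.

The event $Y_n<c_0n/2$ therefore has probability $O(n^{-2})$. All ratios involved are $O(n)$, so this event contributes $O(1/n)$. Outside it,
$$\Big|\frac{X_n}{Y_n}-\lambda-\frac{\tilde M_n}{\tilde Y_n}\Big|\le K\frac{U_n+1}n+K\frac{|\tilde M_n|\,|Y_n-\tilde Y_n|}{n^2}.$$
The right side has expectation $O(\ln n/n)$. The last claim follows from $E|\tilde M_n|=O(\sqrt n)$. ∎

We use three operations.

- To *try a path* is to play the actions of a fixed finite path for as long as the outcomes agree with it.
- To *settle in* a routine $R$ of a good MAEC is to follow $R$ forever, with interruptions at working times that are powers of two. Each interruption is a transfer inside the MAEC, through a state of its Rabin set $G$ and back to the base state. This ensures acceptance.
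- To *settle* is to reach a good MAEC by a fixed memoryless strategy, and then settle in a routine determined by the state of arrival.

A branch that settles before its first working step contributes zero to $E[\tilde M_n/\tilde Y_n]$, because $\tilde Y_n$ is then known before $\tilde M$ starts.

Now let $\mathcal N$ be an EC containing a routine. Choose routines $R^-$, $R^+$ and $R^0$ in it that attain $\mu^-$, $\mu^+$ and $\nu$. The *epoch schedule* stays in $\mathcal N$. Its epoch $j=0,1,\dots$ has $T=2^j$ working steps, in three segments.

1. Follow $R^0$ for $\lfloor T\mu^-/(2\mu(R^0))\rfloor$ steps. Let $\zeta_j$ be the increment of $\tilde M$ during this segment.
2. For $\lfloor T\mu^-/(2\mu^+)\rfloor$ steps, follow $R^+$ if $\zeta_j>0$, and $R^-$ otherwise.
3. Follow $R^-$ for the rest of the epoch.

If $\mathcal N$ is accepting, the first transfer of each epoch passes through its Rabin set $G$. A *truncated* epoch schedule performs a prescribed number of epochs, moves to a fixed state of $\mathcal N$, and settles.

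**Proposition 6.** Both the epoch schedule and its truncations satisfy $E[\tilde M_n/\tilde Y_n]\le0$ for all $n$. There is $n_0$, depending only on $\mathcal N$, such that
$$E[\tilde M_n/\tilde Y_n]\le-\frac{\Gamma(\mathcal N)}{400\sqrt n}$$
whenever $n\ge n_0$ and the first $n$ working steps belong to epochs.

*Proof.* Segments start at base states, so the $\zeta_i$ are independent and have mean zero. In a truncation, the final rate is independent of all epochs, and we condition on it. Then $\tilde Y_n$ depends only on the signs of those $\zeta_i$ whose segments are complete at working time $n$. Given these $\zeta_i$, every other segment or initial part of a segment has mean increment zero. So only the terms $E[\zeta_i/\tilde Y_n]$ remain.

Fix all these variables except $\zeta_i$. Then $\tilde Y_n=y+e_i1_{\{\zeta_i>0\}}$ with $e_i\ge0$. Since $E\zeta_i=0$, the conditional expectation of $\zeta_i/\tilde Y_n$ equals
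$$-E[\zeta_i^+]\,\frac{e_i}{y(y+e_i)}\le0.\tag{12}$$
This proves the first claim, and also the second when $\Gamma(\mathcal N)=0$.

Suppose $\Gamma(\mathcal N)>0$. Let $j$ be the last completed epoch, so that $T=2^j\le(n+1)/2$. Epoch $i$ adds at most $2\mu^-2^i$ to $\tilde Y$. Hence $\tilde Y_n\le8\mu^-T$ for every choice of signs. Moreover,
$$e_j\sim\frac{\mu^-T}2\Big(1-\frac{\mu^-}{\mu^+}\Big),\qquad E\zeta_j^+\sim\sqrt{\frac{\nu\mu^-T}{4\pi}}.$$
The second relation follows from the central limit theorem and the boundedness of $\zeta_j/\sqrt T$ in $L^2$. The term (12) for $i=j$ is therefore at most
$$-(1-o(1))\frac{\Gamma(\mathcal N)}{256\sqrt{\pi T}}.$$
Since $256\sqrt{\pi/2}<400$, the claim follows. ∎

### D. Gaining a margin from a single switch

Assume (C). Let $R$ be a noisy routine of rate $\mu$ from which a routine of another rate is reachable. We follow $R$ until a chosen working time $t$ and then leave it. The same departure may help at some horizons and hurt at others. The next proposition shows that these effects do not cancel.

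**Proposition 7.** There are an exit plan from $R$, which ends by settling, and a continuous function $F$ on $[0,1]$ with the following properties. If the first $t\le n$ working steps follow $R$ and the plan is then started, $\tilde Y_n$ is determined before the next working step, and
$$E\big[n/\tilde Y_n\ \big|\ \text{history at the start of the plan}\big]=\frac1\mu+F(t/n).$$
Moreover,
$$\mathcal I:=\int_0^1u^{-1/2}F(u)\,du\ne0.$$

*Proof.* The plan begins with a transfer that returns to the base state of $R$ and tries a path to a routine $R'$ of rate different from $\mu$. There are two cases.

*Case 1: every routine that is reachable from $R$ and lies in an MAEC has rate $\mu$.* If the path succeeds, which has probability $p>0$, follow $R'$ for $t$ working steps and then settle. Otherwise settle at once. The final rate is always $\mu$, so
$$F(u)=p\Big(\frac1{\mu+(\mu(R')-\mu)\min(u,1-u)}-\frac1\mu\Big).$$
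This has a constant non-zero sign on $(0,1)$.

*Case 2: $R'$ can be chosen in an MAEC.* Settle in $R'$ if the path succeeds, and settle otherwise. The final rate $\mu'$ is independent of the history before the plan, and $\Pr(\mu'\ne\mu)>0$. Its values are rational. Their probabilities are absorption probabilities of a rational finite chain, so they are rational too. Here
$$F(u)=E\Big[\frac1{\mu u+\mu'(1-u)}\Big]-\frac1\mu.$$
For a rate $r\neq\mu$, let $\theta_r=\sqrt{1-\mu/r}$. This algebraic number either lies in $(0,1)$ or is purely imaginary. Substituting $u=z^2$ gives
$$\int_0^1\frac{u^{-1/2}\,du}{\mu u+r(1-u)}=\frac2r\int_0^1\frac{dz}{1-\theta_r^2z^2}=\frac1{r\theta_r}\log\frac{1+\theta_r}{1-\theta_r}.$$
Thus
$$\mathcal I=\sum_{r\ne\mu}\frac{\Pr(\mu'=r)}{r\theta_r}\log\frac{1+\theta_r}{1-\theta_r}\;-\;\frac2\mu\Pr(\mu'\ne\mu).$$
The sum is positive, being a positive combination of positive integrals. By Baker's theorem it is transcendental. The last term is rational, so $\mathcal I\ne0$. ∎

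Suppose that we follow $R$ from its base state and start the plan at a stopping time $\tau$. Later increments contribute zero to $E[\tilde M_n/\tilde Y_n]$, and $E\tilde M_{\tau\wedge n}=0$. Put $W_t=-\operatorname{sgn}(\mathcal I)\tilde M_t$ along $R$, and $\bar F=\operatorname{sgn}(\mathcal I)F$. Then
$$-n\,E[\tilde M_n/\tilde Y_n]=E\big[W_\tau\,\bar F(\tau/n);\ \tau\le n\big].\tag{13}$$

We next show that $\tau$ can have a prescribed, very heavy tail and still always catch a fluctuation of iterated-logarithm size. Probabilities in the next proposition refer to following $R$ forever.

**Proposition 8.** Let $\kappa>0$, $0<\varepsilon<1$ and $t_k=\lceil e^{\kappa k}\rceil$. Let $(w_k)_{k\ge2}$ be positive and summable, with $k^3w_k$ non-decreasing. There are $c,\gamma>0$ and an almost surely finite stopping time $\tau\in\{t_k:k\ge k_0\}$, using no extra randomness, such that $\Pr(\tau=t_k)\sim cw_k$ and
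$$\{\tau=t_k\}\subseteq B_k:=\Big\{\Big|\frac{W_{t_k}}{\gamma\sqrt{t_k\ln k}}-1\Big|\le\varepsilon\Big\}.$$

*Proof.* Put $\bar w_k=\sum_{j\ge k}w_j$. The monotonicity assumption gives
$$\bar w_k\ge kw_k/8,\qquad w_j\le8w_k\ \ (k/2\le j\le k),\qquad w_k\ge k^{-3}/K.\tag{14}$$

*The probability of $B_k$.* By the central limit theorem, there is $\rho\in(0,1)$ with the following property. From every state of $R$ and for all large $b$, the increment of $W$ over $b$ steps lies in $[(1-\varepsilon/2)\sqrt b,(1+\varepsilon/2)\sqrt b]$ with probability at least $\rho$. Set
$$\gamma^2=\frac1{2\ln(1/\rho)},\qquad m=\lfloor\gamma^2\ln k\rfloor,\qquad k'=k-\lceil k^{1/4}\rceil.$$
Cut $[t_{k'},t_k]$ into $m$ blocks whose lengths differ by at most one. The square roots of these lengths sum to $(1+o(1))\gamma\sqrt{t_k\ln k}$. Given any history up to $t_{k'}$, all blocks have increments in their intervals with probability at least $\rho^m\ge k^{-1/2}$.

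If in addition $|W_{t_{k'}}|\le\sqrt{t_k}$, then $B_k$ holds for large $k$. By Chebyshev's inequality, this additional condition fails with probability at most $Kt_{k'}/t_k=O(e^{-\kappa k^{1/4}})=o(w_k)$. Hence, for large $k$ and every event $A$ determined at time $t_{k'}$,
$$\Pr(A\cap B_k)\ge(\Pr(A)-w_k)\,k^{-1/2}.\tag{15}$$

*Single paths have small probability.* Since $R$ is irreducible and noisy, every path of $|R|$ steps in it uses a state with at least two successors. So the largest probability $z_k$ of a path of length $t_k$ is exponentially small in $t_k$. In particular $z_k\le z_{k-1}=o(w_k)$.

*Construction.* Take $k_0$ large, with $\bar w_{k_0}\le1$, and put $p_k=w_k/\bar w_{k_0}\ge w_k$. We define the events $\{\tau=t_k\}$ inductively, maintaining
$$0\le\Pr(\tau>t_k)-\bar w_{k+1}/\bar w_{k_0}\le z_k.\tag{16}$$
This holds at $k_0-1$, before any stopping. Suppose that it holds up to $k-1$. For $k_0\le j<k$, it gives $|\Pr(\tau=t_j)-p_j|\le z_{j-1}\le p_j$. It also gives $\Pr(\tau>t_{k'})\ge kp_k/8$. By (14) and (15),
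$$\Pr(\{\tau>t_{k-1}\}\cap B_k)\ge\big((k/8-1)k^{-1/2}-16k^{1/4}\big)p_k\ge2p_k,$$
provided $k_0$ is large enough.

To reach equality on the left of (16), we would need to stop probability mass at most $p_k+z_{k-1}\le2p_k$. Add paths of length $t_k$ from $\{\tau>t_{k-1}\}\cap B_k$ to $\{\tau=t_k\}$, one at a time, as long as the left inequality remains true. Enough mass is available, and each path has probability at most $z_k$. So the right inequality holds at the end.

Finally, (16) implies $\Pr(\tau>t_k)\to0$ and $\Pr(\tau=t_k)\sim p_k$. ∎

**Proposition 9.** If (C) holds, every positive non-increasing $a$ with $\sum_{n\ge3}a(n)/(n\sqrt{\ln\ln n})<\infty$ is attainable.

*Proof.* We have $\int_0^\infty e^{-y/2}\bar F(e^{-y})\,dy=|\mathcal I|$. By convergence of Riemann sums, we can choose $\kappa>0$ such that, for every $x\in[0,\kappa]$,
$$\sum_{i\ge0}e^{-(x+i\kappa)/2}\,\bar F(e^{-(x+i\kappa)})\ge\frac{|\mathcal I|}{2\kappa}.\tag{17}$$
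Then choose $\varepsilon\in(0,1)$ with $\varepsilon\max|F|/(1-e^{-\kappa/2})\le|\mathcal I|/(4\kappa)$.

*Smoothing $a$.* Put $a_k=a(t_k)$ and $b_k=k^{-2}\sum_{j=1}^kja_j$. Grouping the given series over the intervals $(t_{k-1},t_k]$ shows that $\sum_{k\ge2}a_k/\sqrt{\ln k}<\infty$. By monotonicity, $b_k\ge\max(a_k/2,\,a_1/k^2)$ and
$$0\le(k+1)^2b_{k+1}-k^2b_k\le2(k+1)b_k.$$
Hence $b_{k+1}/b_k\to1$. Let $w_k=b_k/\sqrt{\ln k}$. Then $k^3w_k$ is non-decreasing, and exchanging the order of summation gives
$$\sum_{k\ge2}w_k\le K\Big(a_1+\sum_{j\ge2}\frac{a_j}{\sqrt{\ln j}}\Big)<\infty.$$
Take $\tau$ from Prop. 8. Then
$$E[W_\tau;\tau=t_k]=c\gamma\sqrt{t_k}\,b_k(1+\varepsilon_k),\qquad\limsup_k|\varepsilon_k|\le\varepsilon.$$

*Evaluating (13).* Write $\ln n=\kappa q+x$ with $q$ an integer and $0\le x<\kappa$. Then $t_k\le n$ exactly when $k\le q$. Divide the right side of (13) by $c\gamma\sqrt n\,b_q$. For each fixed $i$, the term with $k=q-i$ becomes
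$$e^{-(x+i\kappa)/2}\bar F(e^{-(x+i\kappa)})(1+\varepsilon_{q-i})+o(1),$$
uniformly in $x$. Since $b_{k+1}/b_k\to1$, the $i$-th term is bounded in absolute value by $Ke^{-i\kappa/4}$, for all $i$ and $n$. By (17) and the choice of $\varepsilon$, the normalized sum has lower limit at least $|\mathcal I|/(4\kappa)>0$.

*The strategy.* Try a path from the initial state to the base state of $R$. On failure, settle. On success, follow $R$ until $\tau$ and start the exit plan. This is an admissible schedule. By Prop. 5, for some $c'>0$ and all large $n$,
$$\Delta_n\ge c'b_q/\sqrt n-O(\ln n/n).$$
The error is negligible because $b_q\ge a_1/q^2$ and $q=O(\ln n)$. Finally, $b_q\ge a(t_q)/2\ge a(n)/2$. ∎

### E. The classification

**Theorem 1.** Let Assumption 1 hold, and let $a$ be positive and non-increasing.

1. If (A) holds, then $\Gamma^*>0$ and some optimal strategy has $\liminf_n\sqrt n\,\Delta_n\ge\Gamma^*/400$. Every optimal strategy has $\limsup_n\sqrt n\,\Delta_n\le2\Gamma^*$.
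2. If (B) holds and (A) fails, then $a$ is attainable if and only if $a(n)\to0$.
3. If (C) holds and (B) fails, then $a$ is attainable if and only if
$$\sum_{n\ge3}\frac{a(n)}{n\sqrt{\ln\ln n}}<\infty.$$
4. If (C) fails, there is $K$ such that $\Delta_n\le K/n$ for every optimal strategy and every $n$.

*Proof.* 1) The upper bound is Prop. 3. For the lower bound, use the memoryless strategy attaining $\Gamma^*$ as the first transfer. Then run the epoch schedule in the MAEC where it stops. This is an admissible schedule, and Props. 5 and 6 give the bound.

2) Necessity follows from Prop. 3, since $\Gamma^*=0$. Conversely, let $a(n)\to0$. By increasing $a$, we may assume $a(n)\ge n^{-1/4}$. Try a path to a MEC $\mathcal N$ with $\Gamma(\mathcal N)>0$, and settle on failure.

On success, extend the first transfer as follows. Fix a state with at least two successors in a noisy routine of $\mathcal N$. Follow the routine until a designated successor of this state is taken, and let $Z$ be the number of attempts. Then $Z$ is geometric with unbounded support, and the duration of the transfer has a geometric tail.

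Choose integers $k_1<k_2<\cdots$ such that $n_i=2^{k_i}-1$ satisfies $a(n_i)\le\Pr(Z>i)$. Run the epoch schedule truncated after $k_Z$ epochs. The resulting schedule is admissible. For $n_i<n\le n_{i+1}$, the first $n$ working steps belong to epochs with conditional probability $\Pr(Z>i)\ge a(n)$. Conditioning on $Z$, Props. 5 and 6 give $\Delta_n\ge c\,a(n)/\sqrt n-O(\ln n/n)$ for some $c>0$ and all large $n$. The error is negligible.

3) Necessity follows from Prop. 4, and sufficiency is Prop. 9.

4) This is the second claim of Prop. 4. ∎

### F. Complexity and discussion

The four cases can be distinguished in time polynomial in the size of the product. Under Assumption 1, $\lambda$ is the minimum of $x\cdot g/x\cdot\chi$ over flows, which is a linear-fractional program. The routines of an EC are the vertices of its polytope of flows with $x\cdot g=\lambda\,x\cdot\chi$. Thus $\mu^-$, $\mu^+$ and $\nu$ are values of linear or linear-fractional programs. The rest is end-component decomposition and reachability.

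Margins of order larger than $1/n$ require infinite memory. An admissible finite-memory strategy induces a finite Markov chain, to which $h$ and the inequality $d\ge0$ lift. Its recurrent classes are closed, so (C) fails for this chain. The proof of Prop. 4 does not use acceptance and applies to it. Hence $\Delta_n\le K/n$, with $K$ depending on the strategy.

The differences among the first three cases come from having to serve all horizons with one strategy. If the strategy may depend on $n$, then (C) alone gives
$$\sup_{C\text{ optimal}}\Delta_n(C)=\Theta(n^{-1/2}).$$
The upper bound follows from (3). For the lower bound, fix $u\in(0,1)$ with $\bar F(u)>0$. In the strategy of Prop. 9, take $\tau=\lfloor un\rfloor$ if $W_{\lfloor un\rfloor}>0$, and $\tau=n+1$ otherwise. By the central limit theorem, (13) has order $\sqrt n$. Prop. 5 applies with constants independent of $n$.

## V. Case Study

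Consider a robot with a base $b$, two field locations $u,w$, and a dock. The base is initial, and the base and dock are the surveillance states. Up to three actions are available at the base.

- Action $\alpha$ costs $1$ and leads to $u$ or $w$ with equal probability. Returning costs $1$ from $u$ and $3$ from $w$.
- Action $\beta$ costs $3$ and stays at the base.
- Action $\gamma$ costs $3$ and leads to the dock, whose only action is a loop of cost $3$.

Every recurrent behavior costs $3$ per cycle. So $V^*=3$ and Assumption 1 holds in each variant below. Repeating $\alpha$ is noisy and has rate $1/2$. Repeating $\beta$ and staying in the dock both have rate $1$ and variance zero.

| Actions at the base | Mission $\varphi$ | Case of Theorem 1 |
|---|---|---|
| $\alpha,\beta$ | $true$ | 1, with $\Gamma^*=1/\sqrt2$ |
| $\alpha,\beta,\gamma$ | $\mathbf F\,\mathtt{dock}$ | 2 |
| $\alpha,\gamma$ | $true$ | 3 |
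| $\alpha$ | $true$ | 4 |

The limiting criterion gives all four systems the same value, although their attainable margins differ. Two modifications show that cost-neutrality and positivity cannot simply be dropped.

First, raise the cost of the dock loop to $4$ in the second variant. Now $V^*=4$ and cost-neutrality fails. Play $\alpha$ until a tour passes through $u$, say the $Z$-th. Then play $\beta$ for $k_Z$ steps and go to the dock. The ratio never exceeds $4$, and it is at most $7/2$ when $3Z\le n\le k_Z$. Hence
$$\Delta_n\ge\tfrac12\Pr(3Z\le n\le k_Z).$$
For a rapidly increasing sequence $(k_i)$, this is at least $2^{-i-1}$ throughout $(k_{i-1},k_i]$. The margin can therefore vanish arbitrarily slowly.

Second, add a loop of cost zero at $w$ in the first variant. The value remains $3$. Play $\alpha$ until $w$ is reached, say in tour $Z$. Wait there for $k_Z$ steps, return, and play $\beta$ forever. The ratio never exceeds $3$ and is below $2$ while the robot waits. So $\Delta_n\ge\Pr(2Z\le n\le k_Z)$, which again can vanish arbitrarily slowly.

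## VI. Conclusion

For rational MDPs with positive costs and cost-neutral LTL specifications, we have determined how far an optimal strategy can improve on the limiting cost per cycle, down to order $1/n$. The answer depends on whether the controller can switch between optimal behaviors of different rates forever, finitely often, in one direction only, or not at all. The exact coefficient in the first case remains open, as does a classification without cost-neutrality.
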